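\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathsf{E}}
\def\Prob{\mathsf{P}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\e{\varepsilon}
\def\Res{\mathrm{Res}}

\title{Soft-Cut Mirror Method for Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stochastic monotone variational inequalities (VIs) on a compact convex subset of $\R^n$, under a polynomial growth condition that allows the mapping to be discontinuous. In the known rates for this class, the coefficient of $1/\sqrt T$ contains either the growth constants of the mapping or the dimension. We show that neither is needed. For an oracle with variance $\sigma^2$ and a set of Bregman radius $R_\psi$, we give a method that reaches an expected dual gap $\e$ with $O(\sigma^2R_\psi^2/\e^2)+\widetilde O(n\sigma R_\psi/\e+n)$ oracle calls. The growth constants enter only through logarithms. A version that uses no information about the mapping or the noise retains the guarantee of the Popov mirror-prox method at every horizon $T$. After $\widetilde O(n^2)$ calls, its gap is $O(\sigma R_\psi/\sqrt T)$ plus a term that decays faster than any power of $T$. On the Euclidean ball the leading term is optimal up to an absolute constant. We also prove that a term coupling the dimension with the accuracy is unavoidable: the complexity $\widetilde O(\sigma^2R_\psi^2/\e^2+n)$ cannot be attained, even in convex minimization.
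\end{abstract}

\section{Introduction}\label{sec:intro}

Convex minimization, convex-concave saddle-point problems and many equilibrium problems can be written as monotone variational inequalities (VIs)~\cite{FP}. In applications, the VI mapping $F$ is often discontinuous and is observed only through noisy samples. Chakraborty and Nedi\'c~\cite{CN} treat both features under the growth condition
\begin{align}
\|F(x)-F(y)\|_*\le L_\nu\|x-y\|^\nu+M_\nu,\qquad\forall x,y\in X,\label{growth}
\end{align}
where $\nu\ge0$ is arbitrary. Their main result concerns the stochastic Popov mirror-prox method on a set $X$ with Bregman diameter $D$, for a distance-generating function with modulus $\alpha$ and noise variance $\sigma^2$. With step sizes of order $c/\sqrt T$, for any $c>0$, they bound the expected dual gap of an averaged iterate by
\begin{align}
O\left(\frac1{\sqrt T}\left[\frac Dc+\frac c\alpha\Big(L_\nu^2(2D/\alpha)^\nu+M_\nu^2+\sigma^2\Big)\right]\right).\label{CN-rate}
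\end{align}
This bound charges the variation of $F$ as if it were noise. A problem with a steep exact penalty and an accurate oracle therefore receives the same guarantee as a very noisy problem. In this work, under the same assumptions, we remove $L_\nu$, $M_\nu$ and $\nu$ from the coefficient of $1/\sqrt T$, without introducing the dimension or a logarithm into it.

The methods of Korpelevich~\cite{Kor} and Popov~\cite{Pop} and the mirror-prox framework~\cite{Nem04} underlie most dimension-free results. For $\nu=1$, work~\cite{JNT} moves $L_1$ into a term of order $1/T$, while $M_1+\sigma$ remains in the leading term. Adaptive step sizes were developed in~\cite{BL,EN}. The strongest result of this type that we know is the universal extra-gradient method of~\cite{CRSN}. In the Euclidean setting with diameter $R$ and $\nu\in[0,1]$, it attains the rate $O\big(L_\nu R^{1+\nu}T^{-(1+\nu)/2}+(M_\nu+\sigma)R/\sqrt T\big)$. Recent results on the last iterate and on the residual norm~\cite{KA,LK} require a Lipschitz continuous mapping. The term $M_\nu R/\sqrt T$ is unavoidable when the dimension exceeds the number of oracle calls~\cite{NY}, but this lower bound does not apply to a long run in a fixed dimension.

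Cutting-plane methods depend on the size of $F$ only logarithmically~\cite{Lev,New,NY}, and they solve deterministic monotone VIs through accuracy certificates~\cite{NOR}. With a noisy oracle, the usual approach estimates every cut from a large batch. In convex minimization this costs $\widetilde O(n\sigma^2R^2/\e^2+n)$ calls~\cite{GGE,MOSZ}, so the dimension multiplies the statistical term. The work closest to ours in this line is that of Marsden, O'Carroll, Sidford and Zhang~\cite{MOSZ}. They obtain $\widetilde O(\sigma^2R^2/\e^2+n)$ for convex minimization with isotropic noise, which has size about $\sigma/\sqrt n$ in every direction. They leave open whether bounded variance suffices for the same bound. Table~\ref{tab} compares the guarantees under bounded variance.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Problem & Order of the number of oracle calls\\
\midrule
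Popov mirror-prox, best $c$ \cite{CN} & VI, $\nu\ge0$ & $(L_\nu R^\nu+M_\nu+\sigma)^2R^2/\e^2$\\
Universal extra-gradient \cite{CRSN} & VI, $\nu\le1$ & $(M_\nu+\sigma)^2R^2/\e^2+(L_\nu R^{1+\nu}/\e)^{2/(1+\nu)}$\\
Batched cutting planes \cite{MOSZ} & Minimization & $\widetilde O(n\sigma^2R^2/\e^2+n)$\\
This paper (Corollary~\ref{cor-complexity}) & VI, $\nu\ge0$ & $\sigma^2R^2/\e^2+\widetilde O(n\sigma R/\e+n)$\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\e$ on a Euclidean set of diameter $R$. Our upper bounds hold in every Bregman geometry.}
\label{tab}
\end{table}

Our method uses several known ideas. It queries the mean of a continuous exponential-weights distribution, as in~\cite{HAK,HEK}, and its cuts are soft versions of center-of-gravity cuts~\cite{Lev,New}. Subgradient steps and cutting planes were combined for exact oracles in~\cite{RN}. The output is an accuracy certificate in the sense of~\cite{NOR}, and the noise level is learned by a doubling scheme~\cite{CBL}. The new element is the rule that joins the two kinds of steps. Each sample triggers a batched cut with a probability proportional to the loss that a linear step with this sample could cause. The cuts then pay for the part of that loss which is due to $F$. They are rare enough to be estimated from large batches, and they carry little weight in the output.

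\smallskip
\noindent\textbf{Contributions and flow of the paper:} Theorem~\ref{thm-main} gives a rate whose leading term is an absolute constant times $\sigma\sqrt{D/(\alpha T)}$. Theorem~\ref{thm-free} gives a version that needs none of $L_\nu$, $M_\nu$, $\nu$, $\sigma$, and that also satisfies~\eqref{CN-rate} for every $T$. We are not aware of an earlier bound with this leading term, even for nonsmooth convex minimization. Theorem~\ref{thm-lower} shows that the leading term is optimal on the Euclidean ball. It also shows that, up to logarithms, $n(\sigma R/\e)^{1/4}$ calls can be necessary, which answers the question of~\cite{MOSZ} in the negative. These results concern the number of oracle calls. The method integrates log-concave functions over $X$, so an iteration is much more expensive than a Popov iteration.

Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:method} presents the method and the estimates for a single iteration. The convergence rates are proved in Section~\ref{sec:rates} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes the paper.

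\smallskip
\noindent\textbf{Notations:} The space $\R^n$ carries the standard inner product $\la\cdot,\cdot\ra$, an arbitrary norm $\|\cdot\|$, and the dual norm $\|\cdot\|_*$. We write $[a]_+=\max\{a,0\}$. The letters $C$ and $C'$ denote absolute constants, and $\widetilde O$ hides logarithmic factors. Densities on $X$ refer to the Lebesgue measure on the affine hull of $X$.

\section{Problem Formulation and Assumptions}\label{sec:problem}

Given $X\subset\R^n$ and a measurable mapping $F:X\to\R^n$, we seek a Minty solution of VI$(X,F)$, that is, a point $x^*\in X$ with
\begin{align}
\la F(x),x-x^*\ra\ge0,\qquad\forall x\in X.\label{minty}
\end{align}
Accuracy is measured by the dual gap function $G(x)=\sup_{z\in X}\la F(z),x-z\ra$, which is nonnegative on $X$. We use the assumptions of the stochastic part of~\cite{CN}.

\begin{assumption}\label{as-set}
The set $X$ is convex and compact, and has more than one point.
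\end{assumption}

\begin{assumption}\label{as-growth}
Relation~\eqref{growth} holds for some $\nu,L_\nu,M_\nu\ge0$.
\end{assumption}

\begin{assumption}\label{as-mono}
We have $\la F(x)-F(y),x-y\ra\ge0$ for all $x,y\in X$.
\end{assumption}

\begin{assumption}\label{as-oracle}
An oracle call at $x\in X$ returns a random vector $g$. Conditionally on everything that precedes the call, $\E[g]=F(x)$ and $\E[\|g-F(x)\|_*^2]\le\sigma^2$.
\end{assumption}

Let $\psi$ be continuously differentiable and $\alpha$-strongly convex on $X$ with respect to $\|\cdot\|$, and let $B_\psi(z,x)=\psi(z)-\psi(x)-\la\nabla\psi(x),z-x\ra$. We fix $x_0\in X$ and a number $D\ge\max_{z\in X}B_\psi(z,x_0)$; the Bregman diameter used in~\cite{CN} is a valid choice. With $R_\psi=\sqrt{D/\alpha}$ and with $R$ the diameter of $X$, strong convexity gives
\begin{align}
\max_{z\in X}\|z-x_0\|\le\sqrt2R_\psi,\qquad R\le3R_\psi.\label{radius}
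\end{align}
The analysis of our method uses Assumption~\ref{as-growth} only through the bound
\[
H:=\sup_{x\in X}\|F(x)\|_*\le\|F(x_0)\|_*+L_\nu R^\nu+M_\nu .
\]

Following~\cite{NOR}, a \emph{certificate} $\cC$ is a finite list of points $y_t\in X$ with weights $\lambda_t\ge0$, not all zero. Its average and its residual are
\[
\bar y(\cC)=\frac{\sum_t\lambda_ty_t}{\sum_t\lambda_t},\qquad
\Res(\cC)=\max_{z\in X}\frac{\sum_t\lambda_t\la F(y_t),y_t-z\ra}{\sum_t\lambda_t}.
\]
Monotonicity yields
\begin{align}
0\le G(\bar y(\cC))\le\Res(\cC).\label{gap-res}
\end{align}
If $F$ is a selection of subgradients of a convex function $f$, then also $f(\bar y(\cC))-\min_Xf\le\Res(\cC)$. By~\eqref{gap-res} and the minimax theorem, any finitely many of the inequalities in~\eqref{minty} have a common solution in $X$. Since $X$ is compact, a Minty solution $x^*$ exists.

\section{Stochastic Soft-Cut Mirror Method}\label{sec:method}

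\subsection{Soft-Cut Mirror Algorithm}

The inputs are a number of iterations $T$, an integer $K\ge1$ and a tolerance $\e>0$. We set
\begin{align}
N=nK,\qquad w=30\sqrt{T/N},\qquad b=\left\lceil\frac T{480NK}\right\rceil,\label{params}
\end{align}
and we let $\pi$ be the probability measure on $X$ with density proportional to $\exp(-\frac NDB_\psi(z,x_0))$.

The iterations are grouped into \emph{phases}. A phase has a fixed temperature $\tau$ and accumulates a convex function $S$. The first phase starts with $\tau=\e$ and $S\equiv0$. Iteration $t=1,\dots,T$ has four steps.
\begin{enumerate}
\item Let $p_t$ be the probability measure proportional to $e^{-S/\tau}d\pi$. Define
\[
y_t=\int z\,dp_t(z),\qquad s_t(h)=\Big(\int\la h,z-y_t\ra^2dp_t(z)\Big)^{1/2}\quad\text{for }h\in\R^n.
\]
\item Call the oracle at $y_t$ to obtain $g_t$. Draw $\chi_t\in\{0,1\}$, equal to $1$ with probability
\[
q_t=\min\{1,\,49\,s_t(g_t)^2/\tau^2\}.
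\]
\item If $\chi_t=0$ (a \emph{linear step}), set $\bar g_t=0$, $\zeta_t=0$ and $\ell_t(z)=\la g_t,z-y_t\ra$. If $\chi_t=1$ (a \emph{cut}), let $\bar g_t$ be the average of $b$ new oracle calls at $y_t$, and set $\zeta_t=\|g_t-\bar g_t\|_*$ and
\begin{align}
\ell_t(z)=\la g_t-\bar g_t,z-y_t\ra+w\,[\la\bar g_t,z-y_t\ra]_+ .\label{cut}
\end{align}
\item Replace $S$ by $S+\ell_t$ and compute the potential $Y=-\ln\int e^{-S/\tau}d\pi$. The phase \emph{fails} if $Y\le-20N$ or if it now contains $480N$ cuts. In that case a new phase starts, with $S\equiv0$ and with the temperature
\begin{align}
\max\{2\tau,\;R_\psi\zeta_t/N\}.\label{temp}
\end{align}
\end{enumerate}
If $K$ phases fail, the method \emph{aborts} and returns the certificate consisting of $x_0$ alone. Otherwise it returns $y_1,\dots,y_T$ with weights that maximize
\begin{align}
\min_{z\in X}\sum_{t=1}^T\la g_t+(\lambda_t-1)\bar g_t,\,z-y_t\ra\label{weights}
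\end{align}
subject to $\lambda_t=1$ for linear steps and $\lambda_t\in[0,w]$ for cuts.

Without cuts, the mode of $p_t$ is the lazy mirror-descent iterate with step size $D/(N\tau)$. In~\eqref{cut}, the first term keeps the noise of $g_t$ in the sum, so that choosing $\chi_t$ after seeing $g_t$ creates no bias. The second term penalizes a half-space instead of discarding it, which limits the harm done by an inaccurate cut.

\subsection{Preliminary Results}

We start with two standard tools, which are proved in Appendix~\ref{app}. The first is a form of the martingale estimate used in~\cite{JNT}.

\begin{lemma}\label{lem-mart}
Let $d_1,\dots,d_m$ be martingale differences in $\R^n$ with $\sum_i\E[\|d_i\|_*^2]\le V^2$, and let $z_1,\dots,z_m\in X$ be predictable. Then
\[
\E\Big[\max_{z\in X}\Big|\sum_{i=1}^m\la d_i,z-z_i\ra\Big|\Big]\le5R_\psi V.
\]
\end{lemma}

For a probability measure $p$ on $X$ and a bounded function $\ell$, we write $\Gamma_p(\ell)=-\ln\int e^{-\ell}dp$.

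\begin{lemma}\label{lem-logconcave}
Let $p$ have a density proportional to $e^{-W}$ on $X$, where $W$ is continuous and $\mu$-strongly convex with respect to $\|\cdot\|$. Let $y$ be the mean of $p$. For $h\in\R^n$, let $\phi(z)=\la h,z-y\ra$ and $s=(\int\phi^2dp)^{1/2}$. Then:
\begin{enumerate}[i)]
\item $s\le\|h\|_*/\sqrt\mu$ and $\Gamma_p(\phi)\ge-\|h\|_*^2/(2\mu)$.
\item If $s\le1/7$, then $\Gamma_p(\phi)\ge-s^2$.
\item If $s\ge18$, then $\Gamma_p([\phi]_+)\ge2/9$.
\end{enumerate}
\end{lemma}

Every $\ell_t$ is convex, so Lemma~\ref{lem-logconcave} applies to $p_t$ with $\mu=N/R_\psi^2$. Let $\cF_t$ be the history up to the end of iteration $t$. We define the errors and the increment of the potential by
\[
\delta_t=g_t-F(y_t),\qquad\bar\delta_t=\chi_t\,(\bar g_t-F(y_t)),\qquad\Gamma_t=\Gamma_{p_t}(\ell_t/\tau),
\]
where $\tau$ is the temperature used in iteration $t$. By telescoping, $Y$ equals the sum of the $\Gamma_t$ over the iterations of the current phase. If the method aborts, sums over $t$ include only the iterations that were performed.

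The next lemma is the key estimate. Its right-hand side does not involve the size of $F$.

\begin{lemma}\label{lem-step}
Let Assumptions~\ref{as-set}--\ref{as-oracle} hold. In every iteration,
\[
\E\Big[\Gamma_t-\frac{\chi_t}{12}\,\Big|\,\cF_{t-1}\Big]\ge-\frac NT-\frac{48\sigma^2R_\psi^2}{N\tau^2}.
\]
\end{lemma}

\begin{proof}
We condition on $\cF_{t-1}$ and $g_t$, and we put
\[
a=\frac{s_t(g_t)}\tau,\qquad v=\frac{2(\|\delta_t\|_*^2+\sigma^2)}{\mu\tau^2}.
\]

\noindent\textit{Case $\chi_t=0$:} This case can occur only if $a<1/7$, and then $q_t=49a^2$. Lemma~\ref{lem-logconcave}(ii) gives
\begin{align}
\Gamma_t\ge-a^2=-q_t/49.\label{lin-step}
\end{align}

\noindent\textit{Case $\chi_t=1$:} Let $u=\zeta_t/(\tau\sqrt\mu)$. We have $\zeta_t\le\|\delta_t\|_*+\|\bar\delta_t\|_*$, and the conditional mean of $\|\bar\delta_t\|_*^2$ is at most $\sigma^2$ by convexity. Hence $\E[u^2\mid\chi_t=1]\le v$.

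Let $\phi_1$ and $\phi_2$ be the two terms of~\eqref{cut}, divided by $\tau$. The Cauchy--Schwarz inequality gives $\Gamma_t\ge\frac12\Gamma_{p_t}(2\phi_1)+\frac12\Gamma_{p_t}(2\phi_2)$. The first summand is at least $-u^2$ by Lemma~\ref{lem-logconcave}(i). The second is nonnegative, and by Lemma~\ref{lem-logconcave}(iii) it is at least $1/9$ outside the event $A=\{w\,s_t(\bar g_t)<9\tau\}$. Thus
\begin{align}
\Gamma_t\ge\tfrac19-u^2-\tfrac19\mathbf 1_A .\label{cut-step}
\end{align}
Since $s_t$ is a seminorm, Lemma~\ref{lem-logconcave}(i) gives $a\le s_t(\bar g_t)/\tau+u$. It follows that $a^2\mathbf 1_A\le162/w^2+2u^2$. Using $q_t\le49a^2$, we obtain
\begin{align}
q_t\,\Prob(A\mid\chi_t=1)\le49\,(162/w^2+2v).\label{weak-cut}
\end{align}

Combining~\eqref{lin-step}--\eqref{weak-cut} yields
\[
\E[\Gamma_t\mid\cF_{t-1},g_t]\ge\Big(\frac19-\frac1{49}\Big)q_t-v-\frac{49}9\Big(\frac{162}{w^2}+2v\Big)\ge\frac{q_t}{12}-\frac{882}{w^2}-12v .
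\]
By~\eqref{params} we have $882/w^2\le N/T$. Moreover, $\E[v\mid\cF_{t-1}]\le4\sigma^2R_\psi^2/(N\tau^2)$. Taking the expectation over $g_t$ completes the proof.
\end{proof}

\section{Convergence Rates of the Algorithm}\label{sec:rates}

\subsection{Convergence rate for a given tolerance}

Throughout this subsection, Assumptions~\ref{as-set}--\ref{as-oracle} hold and the inputs satisfy
\begin{align}
T\ge960\,nK^2,\qquad2^K\e\ge6\,T^2R_\psi(H+\sigma).\label{cond}
\end{align}
The second inequality is the only place where the growth constants appear, and it asks only that $K$ exceed a logarithm. We use two error terms,
\[
r_t=3\cdot2^{-K}R_\psi\big(\|g_t\|_*+(w+1)\|\bar g_t\|_*\big),\qquad
\beta_t=(w+1)\max_{z\in X}|\la\bar\delta_t,z-y_t\ra| .
\]
Since $T\ge960$, we have $w+2\le30\sqrt T+2\le T$. Hence~\eqref{cond} gives
\begin{align}
\E[r_t\mid\cF_{t-1}]\le3\cdot2^{-K}R_\psi(w+2)(H+\sigma)\le\frac\e{2T}.\label{r-bound}
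\end{align}
Next, we apply Lemma~\ref{lem-mart} to the $b$ calls of a batch, with $V=\sigma/\sqrt b$. Since $(w+1)/\sqrt b\le31\sqrt{480K}$, we get
\begin{align}
\E[\beta_t\mid\cF_{t-1}]\le\beta\,\E[\chi_t\mid\cF_{t-1}],\qquad\text{where }\beta=3400\sqrt K\,\sigma R_\psi.\label{beta-bound}
\end{align}

We first compare the potential with the minimum of $S$.

\begin{lemma}\label{lem-potential}
Consider a phase with temperature $\tau$ and set of iterations $I$. At its end,
\[
\tau Y\le\min_{z\in X}\sum_{t\in I}\ell_t(z)+2N\tau+\sum_{t\in I}r_t .
\]
\end{lemma}

\begin{proof}
Fix $z\in X$ and let $X_z=z+2^{-K}(X-z)$, which is a subset of $X$. The function $\ell_t$ is Lipschitz continuous with constant $\|g_t\|_*+(w+1)\|\bar g_t\|_*$. By~\eqref{radius}, we have $S\le S(z)+\sum_{t\in I}r_t$ on $X_z$. The density of $\pi$ varies by a factor of at most $e^N$ on $X$, so $\pi(X_z)\ge e^{-N}2^{-Kn}\ge e^{-2N}$. Restricting the integral that defines $Y$ to $X_z$ proves the claim.
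\end{proof}

The next lemma shows that a phase is unlikely to fail once its temperature reaches
\begin{align}
\tau_*=\frac{7\sigma R_\psi\sqrt T}N+24\beta .\label{tau-star}
\end{align}

\begin{lemma}\label{lem-phase}
Conditionally on the history at its start, a phase with temperature $\tau\ge\tau_*$ fails with probability at most $1/4$.
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on that history. Let $I$ be the set of iterations of the phase, $J$ its number of cuts, and $Y$ its final potential. The event $\{t\in I\}$ belongs to $\cF_{t-1}$, and $|I|\le T$. Summing Lemma~\ref{lem-step} over $I$ and using~\eqref{tau-star}, we obtain
\begin{align}
\E[Y]\ge\frac{\E[J]}{12}-2N.\label{Y-lower}
\end{align}
For a Minty solution $x^*$ we have $\la F(y_t),x^*-y_t\ra\le0$. Therefore, in both kinds of iterations, $\ell_t(x^*)\le\la\delta_t,x^*-y_t\ra+\beta_t$. By Lemma~\ref{lem-potential},
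\[
Y\le Q:=2N+\frac1\tau\Big(\Big|\sum_{t\in I}\la\delta_t,x^*-y_t\ra\Big|+\sum_{t\in I}r_t+\sum_{t\in I}\beta_t\Big).
\]
We bound the means of the three terms in parentheses. By the orthogonality of martingale differences and~\eqref{radius}, the first is at most $3\sigma R_\psi\sqrt T\le3N\tau/7$. By~\eqref{r-bound} and $\tau\ge\e$, the second is at most $N\tau/2$. By~\eqref{beta-bound}, the third is at most $\beta\,\E[J]\le\tau\,\E[J]/24$. Hence $\E[Q]\le3N+\E[J]/24$.

Together with~\eqref{Y-lower}, this shows that the nonnegative variable $Q-Y+J/24$ has mean at most $5N$. If the phase fails, then $Y\le-20N$ or $J=480N$. Since $Q\ge0$ and $Q\ge Y$, the variable is at least $20N$ in both cases. Markov's inequality gives the result.
\end{proof}

Let $\tau_1=\e$, and for every failed phase $k$ let $\tau_{k+1}$ be the value in~\eqref{temp}, even if no iteration remains. Let $\Sigma$ be the sum of all these temperatures.

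\begin{lemma}\label{lem-temp}
We have $\E[\Sigma]\le2\e+10\tau_*$.
\end{lemma}

\begin{proof}
Let $\zeta=\max_t\zeta_t$. Since $\E[\zeta_t^2]\le4\sigma^2$, we have $\E[\zeta]\le2\sigma\sqrt T$. There are at most $K+1$ temperatures, so $\E[\Sigma]$ is finite. The temperatures at least double. Hence those equal to the second entry of~\eqref{temp} add up to at most $2R_\psi\zeta/N$, and
\[
\Sigma\le\e+\frac{2R_\psi\zeta}N+\sum_{k:\ \text{phase $k$ fails}}2\tau_k .
\]
In the last sum, the terms with $\tau_k<\tau_*$ add up to at most $4\tau_*$. The temperature $\tau_k$ is known when phase $k$ starts, so by Lemma~\ref{lem-phase} the other terms have total mean at most $\E[\Sigma]/2$. Therefore $\E[\Sigma]\le2\e+8\sigma R_\psi\sqrt T/N+8\tau_*\le2\e+10\tau_*$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let Assumptions~\ref{as-set}--\ref{as-oracle} hold, and let $T$, $K$ and $\e$ satisfy~\eqref{cond}. Then the soft-cut mirror method makes at most $5T/2$ oracle calls, and its certificate $\cC$ satisfies
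\[
\E[G(\bar y(\cC))]\le\E[\Res(\cC)]\le C\sigma R_\psi\Big(\frac1{\sqrt T}+\frac{nK^{5/2}}T\Big)+\e,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
By the first inequality in~\eqref{cond}, the number of cuts is at most $480NK\le T/2$. The number of oracle calls is thus at most $T+480NKb\le5T/2$. We claim that, on every sample path,
\begin{align}
\Res(\cC)\le\frac2T\Big(26N\Sigma+\sum_tr_t+\sum_t\beta_t+\max_{z\in X}\Big|\sum_t\la\delta_t,z-y_t\ra\Big|\Big).\label{pathwise}
\end{align}

\noindent\textit{Case 1: The method aborts.} Then $\Sigma\ge2^K\e$. By~\eqref{radius} and~\eqref{cond}, $\Res(\cC)\le3HR_\psi\le\Sigma/T$, which implies~\eqref{pathwise}.

\noindent\textit{Case 2: The method does not abort.} A phase that does not fail ends with $Y>-20N$. Suppose that phase $k$ fails in iteration $t$. Its potential exceeded $-20N$ before this iteration. If the iteration is a linear step, then $\Gamma_t\ge-1$ by~\eqref{lin-step}. If it is a cut, then $\ell_t\ge-3R_\psi\zeta_t$ on $X$, so $\tau_k\Gamma_t\ge-3N\tau_{k+1}$ by~\eqref{temp}. In both cases the phase ends with $\tau_kY\ge-21N\tau_k-3N\tau_{k+1}$. Applying Lemma~\ref{lem-potential} to each phase and summing, we find
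\[
\min_{z\in X}\sum_{t=1}^T\ell_t(z)\ge-26N\Sigma-\sum_{t=1}^Tr_t .
\]
For each $z$, the maximum of the sum in~\eqref{weights} over the admissible weights equals $\sum_t\ell_t(z)$. That sum is affine in $z$ and affine in the weights. By the minimax theorem, the returned weights satisfy
\[
\sum_{t=1}^T\la g_t+(\lambda_t-1)\bar g_t,\,y_t-z\ra\le26N\Sigma+\sum_{t=1}^Tr_t,\qquad\forall z\in X.
\]
In every iteration we have $g_t+(\lambda_t-1)\bar g_t=\lambda_tF(y_t)+\delta_t+(\lambda_t-1)\bar\delta_t$ and $|\lambda_t-1|\le w+1$. Hence $\sum_t\lambda_t\la F(y_t),y_t-z\ra$ is at most the expression in parentheses in~\eqref{pathwise}. At least $T/2$ iterations are linear steps, so $\sum_t\lambda_t\ge T/2$, and~\eqref{pathwise} follows.

We now take expectations in~\eqref{pathwise}. Lemma~\ref{lem-temp}, relations~\eqref{r-bound} and~\eqref{beta-bound}, and Lemma~\ref{lem-mart} give
\[
\E[\Res(\cC)]\le\frac2T\Big(52N\e+260N\tau_*+\frac\e2+480NK\beta+5\sigma R_\psi\sqrt T\Big).
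\]
The terms containing $\e$ add up to at most $105N\e/T\le\e$. Substituting $\tau_*$, $\beta$ and $N=nK$ in the other terms, and using~\eqref{gap-res}, we obtain the stated bound.
\end{proof}

\begin{corollary}\label{cor-complexity}
Let Assumptions~\ref{as-set}--\ref{as-oracle} hold, let $\e>0$, and put $\Lambda=2n+(H+\sigma)R_\psi/\e$. A certificate with $\E[\Res(\cC)]\le2\e$ can be found with
\[
O\Big(\frac{\sigma^2R_\psi^2}{\e^2}+\frac{n\sigma R_\psi}\e\ln^{5/2}\Lambda+n\ln^2\Lambda\Big)
\]
oracle calls, where the implied constant is absolute.
\end{corollary}

\begin{proof}
Take $K=\lceil C'\ln\Lambda\rceil$. Let $T$ be the least integer that is at least each of $4C^2\sigma^2R_\psi^2/\e^2$, $2CnK^{5/2}\sigma R_\psi/\e$ and $960nK^2$. Then $T=O(\Lambda^2K^{5/2})$, so $6T^2R_\psi(H+\sigma)/\e=O(\Lambda^5K^5)$. This is at most $2^K$ when $C'$ is large enough, and Theorem~\ref{thm-main} applies.
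\end{proof}

\subsection{Parameter-free convergence rate}

We now choose $K$ and $\e$ without any knowledge of the mapping or the noise. To cover short horizons as well, we use the fact that two certificates can be compared at a cost that depends only on the noise.

\begin{lemma}\label{lem-select}
Let $\cC_1$ and $\cC_2$ be random certificates with at most $T$ points each. With at most $4T$ further oracle calls, one can select $\cC\in\{\cC_1,\cC_2\}$ so that
\[
\E[\Res(\cC)]\le\min_{i=1,2}\E[\Res(\cC_i)]+\frac{10\sigma R_\psi}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
For each certificate, drop the zero weights and normalize the others to sum to one. Replace $F(y_t)$ in the residual by the average of $m_t=\lceil T\lambda_t\rceil$ new calls at $y_t$. This takes at most $2T$ calls. Since $\sum_t\lambda_t^2/m_t\le1/T$, Lemma~\ref{lem-mart}, applied conditionally on the certificates, bounds the mean absolute error of the estimated residual by $5\sigma R_\psi/\sqrt T$. Select the certificate with the smaller estimate. Its residual exceeds the smaller residual by at most the sum of the two absolute errors.
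\end{proof}

Given $T\ge1$ and an arbitrary $c>0$, the \emph{combined method} is as follows. It runs $T$ iterations of the stochastic Popov mirror-prox method~\cite{CN} from $x_0$ with step size $\gamma=c/\sqrt T$, and forms $\cC_1$ from the iterates $y_1,\dots,y_T$ with equal weights. It then sets
\begin{align}
K=\big\lfloor(T/n^2)^{1/5}\big\rfloor,\qquad\e=\frac Dc\,2^{-K/2}.\label{free-params}
\end{align}
If $K=0$ or $T<960^2$, it returns $\bar y(\cC_1)$. Otherwise it runs the soft-cut mirror method to obtain $\cC_2$, selects $\cC$ by Lemma~\ref{lem-select}, and returns $\bar y(\cC)$.

\begin{theorem}\label{thm-free}
Let Assumptions~\ref{as-set}--\ref{as-oracle} hold. The combined method makes at most $9T$ oracle calls, and its output $\bar y$ satisfies the following bounds, with absolute constants $C$ and $C'$.
\begin{enumerate}[i)]
\item For every $T\ge1$,
\[
\E[G(\bar y)]\le\frac1{\sqrt T}\Big(\frac Dc+\frac c{2\alpha}(L_\nu R^\nu+M_\nu+2\sigma)^2+15\sigma R_\psi\Big).
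\]
\item For every $T\ge C'n^2\ln^5\big(2n+c(H+\sigma)R_\psi/D\big)$,
\[
\E[G(\bar y)]\le C\sigma\sqrt{\frac D{\alpha T}}+\frac Dc\,2^{-\frac12\lfloor(T/n^2)^{1/5}\rfloor}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{free-params} we have $nK^{5/2}\le\sqrt T$. Whenever the soft-cut method is run, this gives $960nK^2\le960\sqrt T\le T$, which is all that its bound on the number of calls requires. The total is at most $(T+1)+5T/2+4T\le9T$.

\noindent\textit{Part (i):} In this part, $x_t$ and $y_t$ denote the Popov iterates and $g_t$ the sample drawn at $y_t$. The optimality conditions of the two proximal steps give, for all $z\in X$ (see~\cite[proof of Lemma 4]{CN}),
\[
\gamma\la g_{t+1},y_{t+1}-z\ra\le B_\psi(z,x_t)-B_\psi(z,x_{t+1})+\gamma\la g_t-g_{t+1},x_{t+1}-y_{t+1}\ra-B_\psi(x_{t+1},y_{t+1}).
\]
By Young's inequality, the last two terms add up to at most $\gamma^2\|g_t-g_{t+1}\|_*^2/(2\alpha)$. Also, $\E[\|g_t-g_{t+1}\|_*^2]\le(L_\nu R^\nu+M_\nu+2\sigma)^2$. We sum over $t=0,\dots,T-1$, divide by $\gamma T$, and use Lemma~\ref{lem-mart} to replace the samples by the values of $F$. This gives the stated bound for $\E[\Res(\cC_1)]$, with $5$ in place of $15$. Lemma~\ref{lem-select} and~\eqref{gap-res} complete this part.

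\noindent\textit{Part (ii):} Since $T<n^2(K+1)^5$, the second inequality in~\eqref{cond} follows from
\[
2^{K/2}\ge6n^4(K+1)^{10}\,c(H+\sigma)R_\psi/D .
\]
For $C'$ large enough, the assumption on $T$ implies this inequality, as well as $K\ge1$ and $T\ge960^2$. The result follows from Theorem~\ref{thm-main}, the bound $nK^{5/2}\le\sqrt T$, and Lemma~\ref{lem-select}.
\end{proof}

Since $2\sigma R_\psi\le D/c+c\sigma^2/\alpha$, part (i) recovers~\eqref{CN-rate}. Part (ii) removes the growth constants from the leading term, together with the price of a badly chosen $c$. The method uses $n$, $\alpha$ and $D$, which depend only on $X$ and $\psi$. If the horizon is unknown, one can restart with $T=1,2,4,\dots$ and report the last completed output.

\begin{remark}
The universal extra-gradient method also produces a certificate, and~\cite[Theorem 4.1]{CRSN} bounds its expected residual. In the Euclidean setting it can therefore supply $\cC_1$. The resulting method satisfies both the rate of~\cite{CRSN}, up to an absolute constant, and part (ii) of Theorem~\ref{thm-free}.
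\end{remark}

\begin{remark}
No choice of a constant step size $\gamma$ gives the Popov method itself such a guarantee. Let $X=[-1,1]$, $\psi(x)=x^2/2$, $x_0=0$ and $\sigma=0$, and consider mappings with $|F|\le M$. If $\gamma M\le1/\sqrt T$, take $F\equiv M/(2\sqrt T)$. The iterates stay in $[-1/2,0]$, so the gap is at least $M/(4\sqrt T)$. Otherwise, let $F$ jump from $-M$ to $M$ at a point $x^*$, so that $G(x)=M|x-x^*|$. The iterates lie in $\{-1,0,1\}+\gamma M\mathbb Z$, and this set misses an open subinterval of $X$ of length $\min\{\gamma M,1\}/3$. The run is the same for every $x^*$ in that interval, so for one of them the gap is at least $M/(7\sqrt T)$.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}

In this section $X$ is the Euclidean unit ball of $\R^n$, so $R_\psi$ is an absolute constant. We show that the first term in Corollary~\ref{cor-complexity} is optimal and that the second cannot be deleted.

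The hard instance for the second claim is the maximum of a Nemirovski function~\cite{Nem94} and a function that is small only near a hidden subspace. This structure, and the idea that informative queries must be robustly independent, come from the memory lower bound of Marsden, Sharan, Sidford and Valiant~\cite{MSSV}. Here the subspace is hidden by the noise instead of by a limit on memory.

\begin{theorem}\label{thm-lower}
Let $\sigma>0$, and consider any randomized method that makes $T\ge1$ oracle calls and returns $\hat x\in X$.
\begin{enumerate}[i)]
\item There are a constant mapping $F$ and an oracle satisfying Assumption~\ref{as-oracle} for which $\E[G(\hat x)]\ge\sigma/(4\sqrt T)$.
\item Let $C_0=10^5$, and let $m,n\ge2$ be integers with $n\ge C_0m^4\ln n$ and $T\le mn/(C_0\ln n)$. There are a convex $30n\sigma$-Lipschitz function $f$ on $\R^n$ with a minimizer in $X$, a selection $F$ of its subgradients, and an oracle satisfying Assumption~\ref{as-oracle}, such that with probability at least $0.9$,
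\[
f(\hat x)-\min f\ge G(\hat x)\ge\frac\sigma{C_0m^4\sqrt{\ln n}} .
\]
This holds even if the method may query points outside $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, we may assume that $\sigma=1$.

\noindent\textit{Part (i):} Let $F\equiv\pm se_1$ with $s=1/(2\sqrt T)$, and add standard Gaussian noise to the first coordinate. Then $G(x)=s(1\pm x_1)$. The two laws of the observations have Kullback--Leibler divergence $2Ts^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, so the two means of $\hat x_1$ differ by at most $1$. The average of the two expected gaps is therefore at least $s/2$.

\noindent\textit{Part (ii):} We proceed in four steps.

\smallskip
\noindent\textit{Step 1: The random instance.} Set
\[
h=\frac1{5\sqrt m},\quad r=\frac h{4m},\quad\rho=\frac r{4\sqrt m}=\frac1{80m^2},\quad k=\Big\lceil\frac{6\ln n}{\rho^2}\Big\rceil,\quad\theta=\frac r{9\sqrt{km}},\quad\kappa=\frac\theta{2h}.
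\]
Then $k\le196^2m^4\ln n\le n/2$. Let $d=n-k$, and write $x=(a,u)\in\R^k\times\R^d$. Independently, draw $v_1,\dots,v_m$ uniformly from $\{\pm k^{-1/2}\}^k$, and draw a $d\times k$ standard Gaussian matrix $U$ with rows $U_i$. Let $f$ be the maximum of the following $m+2d+1\le2n$ pieces:
\begin{align*}
\text{chain pieces:}&\quad\kappa(\la v_j,a\ra-jr),&&j=1,\dots,m,\\
\text{wall pieces:}&\quad\pm(3nu_i-\la U_i,a\ra)-\theta,&&i=1,\dots,d,\\
\text{outer piece:}&\quad30n(\|x\|-3/4)-\theta.
\end{align*}
At a point $x$, we \emph{select} the first maximizing piece in a fixed order, and $F(x)$ is its gradient. (At $x=0$ we assign the outer piece the gradient $0$.) The oracle returns $F(x)$ exactly unless a wall piece is selected. The $l$-th time that a wall piece with index $i$ is selected, it replaces $U_i$ in the gradient by $U_i+\omega_{i,l}$, where the $\omega_{i,l}\sim\mathcal N(0,I_k/k)$ are independent. For fixed $U$ and $v_1,\dots,v_m$, this oracle satisfies Assumption~\ref{as-oracle}.

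Call the instance \emph{regular} if the Frobenius norm of $U$ is at most $3n$. Since $kd\le n^2/4$, this has probability at least $35/36$ by Markov's inequality. For a regular instance, the chain and wall pieces are $5n$-Lipschitz and negative at $0$. Thus $f$ is $30n$-Lipschitz, and outside $X$ the outer piece is positive and strictly the largest. Hence $f$ has a minimizer in $X$, and the answers outside $X$ are known in advance. We may therefore assume that all queries lie in $X$.

\smallskip
\noindent\textit{Step 2: Reaching the last chain piece requires independent queries.} For $j=1,\dots,m$, let $\mathcal P_j$ be the run of the method when the chain pieces $j,\dots,m$ are deleted, with the same random seed and the same noise. Let $E$ be the span of the $a$-parts of those queries of $\mathcal P_j$ at which some chain piece is selected for the first time. Let $\mathcal V_j$ consist of:
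\begin{itemize}
\item the vectors $v_1,\dots,v_{j-1}$, and the $a$-parts of the queries and of the output of $\mathcal P_j$;
\item an orthonormal basis of $E$;
\item for each query of $\mathcal P_j$ whose $a$-part is not in $E$, the normalized component of that part orthogonal to $E$.
\end{itemize}
The set $\mathcal V_j$ has at most $2T+2m\le4mn$ elements, each of norm at most $1$, and it is independent of $v_j,\dots,v_m$. Let $\mathcal E$ be the event that
\begin{align}
|\la v_l,z\ra|\le\rho\qquad\text{for all }1\le j\le l\le m\text{ and }z\in\mathcal V_j .\label{small-ip}
\end{align}
By Hoeffding's inequality, each of these inequalities fails with probability at most $2e^{-k\rho^2/2}\le2n^{-3}$. There are at most $4m^3n\le4n^2$ of them, so $\Prob(\mathcal E)\ge1-8/n$.

Assume that $\mathcal E$ holds. In the true run, let $t_j$ be the first time that a chain piece with index at least $j$ is selected, with $t_j=\infty$ if there is none. When $t_j$ is finite, let $(a^j,u^j)$ be the query made at that time. Up to and including this query, the true run agrees with $\mathcal P_j$. By~\eqref{small-ip} and $2\rho<r$, the piece selected at time $t_j$ is chain piece $j$. In particular, the finite times $t_j$ are strictly increasing.

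Suppose that $t_m\le T$. The value of chain piece $j$ at time $t_j$ is at most $\kappa(\rho-jr)<0$, and no wall piece is larger. Hence
\begin{align}
|3nu^j_i-\la U_i,a^j\ra|\le\theta\qquad\text{for all }i\le d\text{ and }j\le m.\label{wall}
\end{align}
The space $E_j=\mathrm{span}\{a^1,\dots,a^j\}$ has an orthonormal basis contained in $\mathcal V_j$. So the projection of $v_j$ onto $E_j$ has norm at most $\sqrt m\rho=r/4$. At time $t_{j+1}$, chain piece $j+1$ is at least as large as chain piece $j$, which gives $\la v_j,a^{j+1}\ra\le\rho-r\le-3r/4$. Since $\|v_j\|=1$ and $\|a^{j+1}\|\le1$, we conclude that
\begin{align}
\mathrm{dist}(a^{j+1},E_j)\ge r/2,\qquad j=1,\dots,m-1.\label{indep}
\end{align}

\smallskip
\noindent\textit{Step 3: Such queries are unlikely.} Fix a sequence of $T$ piece labels in which every chain piece occurs. Let $n_i$ be the number of wall labels with index $i$ in it. Consider the \emph{scripted run}, in which the oracle answers with the pieces of this sequence, whether or not they are maximal. In this run, let $(a^j,u^j)$ be the query at the first occurrence of chain piece $j$.

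The queries of the scripted run are determined by the seed, by $v_1,\dots,v_m$, and by the vectors $U_i+\omega_{i,l}$ with $l\le n_i$. Conditionally on these data, the rows $U_i$ are independent Gaussian vectors with covariances $(1+kn_i)^{-1}I_k$. At least $d/2$ rows have $n_i\le2T/d\le m$. Take such a row, and suppose that the data satisfy~\eqref{indep}. Given also $\la U_i,a^1\ra,\dots,\la U_i,a^j\ra$, the variable $\la U_i,a^{j+1}\ra$ is Gaussian with standard deviation at least $r/(2\sqrt{2km})$. It falls in a prescribed interval of length $2\theta$ with probability at most
\[
\frac{2\theta}{\sqrt{2\pi}}\cdot\frac{2\sqrt{2km}}r=\frac4{9\sqrt\pi}<\frac1e .
\]
Hence the scripted run satisfies both~\eqref{wall} and~\eqref{indep} with probability at most $e^{-(m-1)d/2}\le e^{-mn/8}$.

The true run coincides with the scripted run of its own sequence of labels, and there are at most $(2n)^T\le e^{mn/16}$ sequences. By Step 2 and a union bound,
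\[
\Prob(\mathcal E\text{ holds and }t_m\le T)\le e^{-mn/16}.
\]

\smallskip
\noindent\textit{Step 4: The gap.} With probability at least $1-1/36-8/n-e^{-mn/16}\ge0.9$, the instance is regular, $\mathcal E$ holds and $t_m=\infty$. On this event the true run is $\mathcal P_m$, so its output $\hat x=(\hat a,\hat u)$ satisfies $|\la v_m,\hat a\ra|\le\rho\le h/8$. Define $z=(a^*,u^*)$ by
\[
a^*=-h\Big(v_m+2\sum_{j<m}v_j\Big),\qquad u^*=\frac{Ua^*}{3n}.
\]
By~\eqref{small-ip}, $|\la v_i,v_j\ra|\le\rho$ for $i\ne j$. Thus $\|a^*\|^2\le4h^2(m+m^2\rho)\le1/4$ and $\|u^*\|\le1/2$, so $\|z\|<3/4$. Since $2m\rho\le1/8$, we also have $|\la v_m,a^*\ra+h|\le h/8$, and $\la v_j,a^*\ra\le-15h/8$ for $j<m$.

At $z$, chain piece $m$ is therefore at least $-11\kappa h/8$. The other chain pieces are at most $-15\kappa h/8$, and the remaining pieces are at most $-\theta=-2\kappa h$. Hence $F(z)=(\kappa v_m,0)$, and
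\[
G(\hat x)\ge\kappa\la v_m,\hat a-a^*\ra\ge\frac{3\kappa h}4=\frac{3\theta}8=\frac1{480m^2\sqrt k}\ge\frac1{C_0m^4\sqrt{\ln n}} .
\]
By averaging, some fixed regular instance satisfies this bound with probability at least $0.9$. Finally, $f(\hat x)-\min f\ge G(\hat x)$ by the subgradient inequality.
\end{proof}

\begin{remark}
The instance in part (ii) satisfies~\eqref{growth} with $M_\nu=60n\sigma$. Take $n=m^8$ with $m$ large, and $\e=\sigma/(2C_0m^4\sqrt{\ln n})$. Then $\sigma^2/\e^2+n=O(n\ln n)$ and $\ln(H/\e)=O(\ln n)$, while accuracy $\e$ requires more than $n^{9/8}/(C_0\ln n)$ calls. Hence no method has complexity $(\sigma^2/\e^2+n)$ times a polynomial in $\ln(n+(H+\sigma)/\e)$. In particular, the bound of~\cite{MOSZ} for isotropic noise does not extend to noise with bounded variance.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For stochastic monotone VIs under the growth condition~\eqref{growth}, we showed that the coefficient of $1/\sqrt T$ in the expected dual gap can be reduced to an absolute constant times $\sigma\sqrt{D/\alpha}$. This requires no knowledge of the mapping or the noise. The growth constants affect only the time at which this regime begins, and only logarithmically.

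Two questions remain open. First, the term that couples dimension and accuracy is $n\sigma R/\e$ in our upper bound and $n(\sigma R/\e)^{1/4}$ in our lower bound, up to logarithms, and we have not determined the exact exponent. Second, we assumed exact integration and did not optimize the absolute constants, which are large. It would be useful to obtain the same leading term with iterations whose cost is close to that of a proximal step.

\appendix
\section{Proofs of Preliminary Results}\label{app}

\subsection{Proof of Lemma~\ref{lem-mart}}

Let $\varphi(h)=\max_{z\in X}\{\la h,z-x_0\ra-B_\psi(z,x_0)\}$, so that $\varphi(0)=0$. Since $\psi$ is $\alpha$-strongly convex, $\varphi$ is differentiable, its gradient lies in $X-x_0$, and
\[
\varphi(h+h')\le\varphi(h)+\la h',\nabla\varphi(h)\ra+\frac{\|h'\|_*^2}{2\alpha}.
\]
Put $\bar d=\sum_id_i$. For $\eta>0$, applying this inequality along the partial sums gives $\E[\varphi(\eta\bar d)]\le\eta^2V^2/(2\alpha)$. Therefore
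\[
\E\Big[\max_{z\in X}\la\bar d,z-x_0\ra\Big]\le\inf_{\eta>0}\Big(\frac D\eta+\frac{\eta V^2}{2\alpha}\Big)=\sqrt2R_\psi V.
\]
The same bound holds for $-\bar d$. Both maxima are nonnegative, so $\E[\max_z|\la\bar d,z-x_0\ra|]\le2\sqrt2R_\psi V$. By orthogonality and~\eqref{radius}, we also have $\E[|\sum_i\la d_i,x_0-z_i\ra|]\le\sqrt2R_\psi V$. The claim follows because $3\sqrt2\le5$.\qed

\subsection{Proof of Lemma~\ref{lem-logconcave}}

All claims are trivial if $s=0$, so we assume that $s>0$.

\textit{Part (i):} Let $\mu'=\mu/\|h\|_*^2$. Since $|\la h,z-z'\ra|\le\|h\|_*\|z-z'\|$, the function $W-\mu'\phi^2/2$ is convex. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem. Hence the density of $\phi$ under $p$ is $e^{-\mu'x^2/2}$ times a log-concave function of $x\in\R$. Such a density has variance at most $1/\mu'$~\cite[Theorem 5.1]{BrL}, which is the first claim.

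Adding a linear function to $W$ preserves strong convexity. So the same variance bound holds under every measure proportional to $e^{-\lambda\phi}dp$. The function $\lambda\mapsto\ln\int e^{-\lambda\phi}dp$ thus has second derivative at most $1/\mu'$. It vanishes at $0$ together with its first derivative, so its value at $\lambda=1$ is at most $1/(2\mu')$.

For the other two parts, note that $Z=\phi/s$ has a log-concave law with mean $0$ and variance $1$. We use three properties of such laws~\cite[Section 5]{LV}: the density is at most $1$, $\Prob(Z\ge0)\ge1/e$, and $\Prob(|Z|>x)\le e^{1-x}$ for $x\ge0$.

\textit{Part (ii):} The tail bound gives $\E[|Z|^j]\le e\cdot j!$. Hence, for $s\le1/7$,
\[
\E[e^{-sZ}]\le1+\frac{s^2}2+\frac{es^3}{1-s}\le1+s^2\le e^{s^2}.
\]

\textit{Part (iii):} We have $\Prob(Z\ge1/9)\ge1/e-1/9>1/4$, and $[\phi]_+\ge2$ on this event. Therefore $\int e^{-[\phi]_+}dp\le\frac34+\frac14e^{-2}<e^{-2/9}$.\qed

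\end{document}
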